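# The Critical Nudge for Equilibrium Propagation in Multistable Thermal Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the nudge in Equilibrium Propagation (EP) can be when every Gibbs average is computed exactly. For a network with competing energy wells, the training data impose a limit of their own. Consider $p$ parameters, $n$ examples, a low temperature $T\gg(\log n)^2/n$ and a small nudge $\beta\ge0$. We prove that a nondegenerate minimum of the population loss survives as a single minimum of the contrastive objective if and only if $nT(\beta+T)^2\to\infty$. Below this threshold it shatters into a mean number of local minima of order $[nT(\beta+T)^2]^{-p/2}$. We compute the constant and the whole crossover. When $n(\beta+T)^3\to0$, the count obeys a law of large numbers and the minima fill an explicit Gaussian cloud. Below $T=n^{-1/3}$, the objective of infinitesimal EP therefore has a diverging number of local minima, while a nudge $\beta\gg(nT)^{-1/2}$ leaves exactly one.

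## 1 Introduction

Equilibrium Propagation trains an energy-based network by comparing a free equilibrium with one nudged toward the target (Scellier and Bengio, 2017). For an infinitesimal nudge the update is the gradient of the supervised loss, and this remains true at positive temperature (Massar and Mognetti, 2025). Litman (2025) identifies the finite-nudge update with the exact gradient of a difference of Helmholtz free energies. He also treats degenerate minima, where the zero-temperature gradient averages the tied wells with weights set by their curvatures.

The usual argument for a finite nudge is that a weak signal is lost in thermal sampling noise (Litman, 2025; De, 2026). That problem disappears with enough averaging. Zhang (2026) gives a different argument, at the population level: the ratio of nudge to temperature decides which outcomes of a teacher distribution are learned.

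We study a third effect, which links degenerate minima to the size of the nudge. For one input, a tie between wells is exceptional. Over a continuum of inputs, ties form a hypersurface, and about $nT$ training examples lie within thermal distance of it. Each of them bends the objective sharply. How large must the nudge be to keep these examples from creating spurious minima, and how many do they create when it is smaller?

Empirical landscapes have been studied in several neighboring settings. For smooth losses, Mei, Bai and Montanari (2018) show that nondegenerate population minima persist as single empirical minima in large samples. Their sufficient conditions involve derivative bounds that diverge here. Wang, Díaz and Jiang (2026) show that benign population landscapes need not transfer when the loss is nonsmooth. Maillard, Ben Arous and Biroli (2020) and Montanari and Saeed (2026) study exponential growth rates of mean counts in high dimension. For one binary neuron and $\beta=0$, our objective is the smoothed maximum score of Horowitz (1992), and the scale $n^{-1/3}$ is that of Kim and Pollard (1990). The nearest precedent we know for counting under a shrinking bandwidth is the mean number of modes of a kernel density estimate (Mammen, 1995; Konakov and Mammen, 1997).

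The contrastive objective has two smoothing scales. Temperature rounds the kink in each phase's free energy, and the nudge separates the two kinks. We prove that this produces two transitions. With $\lambda=\beta+T$, the minima near a nondegenerate population minimum behave as follows.

| Regime | Number of minima | Location |
|---|---|---|
| $nT\lambda^2\to\infty$ | one, with probability tending to one | at distance of order $(n\lambda)^{-1/2}$ from the population minimizer |
| $nT\lambda^2\to0$ and $n\lambda^3\gg\log^2n$ | of order $(nT\lambda^2)^{-p/2}$, in mean and with probability bounded below | in one cluster much narrower than $(n\lambda)^{-1/2}$ |
| $n\lambda^3\to0$ | $(\text{const}+o(1))\,(nT\lambda^2)^{-p/2}$, with probability tending to one | in a Gaussian cloud of width $(n\lambda)^{-1/2}$ |

To our knowledge, the necessary and sufficient condition for uniqueness, the two-scale count and the law of large numbers are new.

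Section 2 sets up the model. Section 3 derives the count and the critical nudge. Section 4 describes the shattered landscape, and Section 5 evaluates the formulas for one neuron. The appendices prove the supporting estimates.

## 2 The Multistable Setting for Contrastive Learning

### 2.1 From One Example to a Training Set

An example $\xi=(x,y)$ determines an energy $E(\theta,s;x)$ and a loss $\ell(s;y)$, where $s$ is the network state and $\theta\in\mathbb R^p$. At nudge $\alpha$, the partition function and free energy are

$$Z_\alpha(\theta;\xi)=\int e^{-(E+\alpha\ell)/T}\,\mathrm ds,\qquad A(\theta,\alpha;\xi)=-T\log Z_\alpha(\theta;\xi).$$

**Definition 2.1 (Empirical Contrastive Objective).** Put

$$J(\theta;\xi)=\frac{A(\theta,\beta;\xi)-A(\theta,0;\xi)}{\beta}=\int_0^1\partial_\alpha A(\theta,b\beta;\xi)\,\mathrm db.\tag{1}$$

For independent examples with a common law, let $J_n=n^{-1}\sum_{i\le n}J(\cdot\,;\xi_i)$ and $\bar J=\mathbb EJ_n$.

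The exact two-phase update is $-\nabla J_n$ (Litman, 2025). At $\beta=0$ we use the second expression in (1). It is the mean loss in the free phase, so infinitesimal EP is included.

### 2.2 Regularity Conditions

Write $\omega=(\theta,\alpha)$. We make four assumptions near a point $\omega_*=(\theta_*,0)$.

**Wells.** The example $\xi$ ranges over finitely many copies of $\mathbb R^D$, which allows for discrete labels. On each copy it has a smooth, compactly supported density $\pi$, and for $0<T\le1$,

$$Z_\alpha(\theta;\xi)=c_T\sum_{j=1}^q\exp\Big(-\frac{e_j(\omega,\xi)}T-g_j(\omega,\xi,T)\Big).$$

The depths $e_j$ are smooth. The functions $g_j$ and all their $(\omega,\xi)$-derivatives are jointly continuous up to $T=0$.

On a finite state space this form is exact with $g_j=0$. For nondegenerate continuous wells it is Laplace's expansion, and $e^{-g_j}$ at $T=0$ is Litman's unnormalized curvature weight. In both cases $\partial_\alpha e_j$ is the loss at the bottom of well $j$.

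**Transversality.** If $j_1,\dots,j_k$ are the lowest wells at $(\omega_*,\xi)$, with $\xi\in\operatorname{supp}\pi$, then the vectors $\nabla_\xi(e_{j_i}-e_{j_1})$, $2\le i\le k$, are linearly independent.

The examples with a tied lowest well then lie on finitely many hypersurfaces. At almost every such example, in surface measure, exactly two wells $j<k$ are lowest. There we define, at $\omega_*$,

$$a=\nabla_\theta(e_j-e_k),\qquad d=\partial_\alpha(e_j-e_k),\qquad \nu(\mathrm d\xi)=\frac{\pi(\xi)\,\mathrm{Area}(\mathrm d\xi)}{|\nabla_\xi(e_j-e_k)|}.$$

Thus $a$ is the jump in the Hebbian statistics across a tie, $d$ is the jump in the loss, and $\nu$ is the density of ties per unit energy gap.

**Active Ties.** The measure $\nu$ is nonzero, and $d\ne0$ holds $\nu$-almost everywhere. For each $z\in\mathbb R^p\setminus\{0\}$, also $a\cdot z\ne0$ holds $\nu$-almost everywhere.

**Nondegenerate Minimum.** Let $\mathcal L(\theta)=\mathbb E[\partial_\alpha e_j(\theta,0,\xi)]$, with $j$ the lowest well. This is the expected loss of the free ground state, and it is smooth by Proposition A.1. We assume $\nabla\mathcal L(\theta_*)=0$ and $H=\nabla^2\mathcal L(\theta_*)\succ0$.

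### 2.3 The Scaling Regime and the Count

The model is fixed, and $n\to\infty$ with

$$T\to0,\qquad 0\le\beta\to0,\qquad nT/\log^2n\to\infty,\qquad \beta/T\to\eta\in[0,\infty].$$

Constants $c,C$ do not depend on $n$. We use three scales:

$$\lambda=\beta+T,\qquad R=\frac1{\sqrt{n\lambda}},\qquad \varepsilon=\frac1{\lambda\sqrt{nT}}.$$

The gradient of $J_n$ will fluctuate by $R$, and its Hessian by $\varepsilon$.

Fix a sufficiently small open ball $U$ around $\theta_*$. By Proposition A.1, for large $n$ we have $\nabla^2\bar J\succeq H/2$ on $U$, and $\bar J$ has a unique minimizer $\theta_n\to\theta_*$ there.

**Definition 2.2 (Count of Minima).** Let $v\sim\mathcal N(0,\sigma^2I)$ be independent of the data, with $\sigma=(\log n)/(n\lambda)$. For a function $\chi$ on $\mathbb R^p$, put

$$N(\chi)=\sum_{\hat\theta}\chi\big((\hat\theta-\theta_n)/R\big),\qquad N=N(1),$$

where the sum runs over the local minima of $J_n(\theta)+v\cdot\theta$ in $U$.

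The offset $v$ is a technical device that makes all critical points nondegenerate. It is comparable to the gradient contribution of $\log n$ near-tied examples, and it is much smaller than $R$. Remark 4.2 gives a lower bound without it.

**Definition 2.3 (Fluctuation Matrices).** Let $w(t)=(1+e^t)^{-1}$. For $0<\eta<\infty$ put $\phi(t)=[w(t+\eta d)-w(t)]/\eta$, and for $\eta=0$ put $\phi=d\,w'$. Set

$$k_1=(1+\eta)\int_{\mathbb R}\phi^2,\qquad k_2=(1+\eta)^2\int_{\mathbb R}(\phi')^2.$$

At $\eta=0$ this gives $(k_1,k_2)=(d^2/6,\,d^2/30)$. At $\eta=\infty$ set $(k_1,k_2)=(|d|,\,1/3)$. Let $\Sigma=\int k_1\,aa^\top\mathrm d\nu$, and let $W$ be the centered symmetric Gaussian matrix with

$$\mathbb E(\operatorname{tr}QW)^2=\int k_2\,(a^\top Qa)^2\,\mathrm d\nu\qquad\text{for all symmetric }Q.$$

Because ties are active, $\Sigma$ and $K=\int aa^\top\mathrm d\nu$ are positive definite. The support of $W$ is a linear space. It contains $aa^\top$ for $\nu$-almost every tie, and hence it contains $K$.

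## 3 An Exact Count for the Contrastive Objective

For a symmetric matrix $M$, write $\det_+M=\det M$ if $M\succ0$, and $\det_+M=0$ otherwise. This function is continuous. Define

$$\mathcal M(\varepsilon)=\frac{\mathbb E\det_+(H+\varepsilon W)}{\det H},\qquad \mathcal G=\mathcal N(0,H^{-1}\Sigma H^{-1}).$$

**Theorem 3.1 (Mean Number of Minima).** *For every bounded continuous $\chi$,*

$$\frac{\mathbb EN(\chi)}{\mathcal M(\varepsilon)}\to\int\chi\,\mathrm d\mathcal G.$$

*In particular, if $nT(\beta+T)^2\to0$, then*

$$\mathbb EN\sim\frac{\mathbb E\det_+W}{\det H}\,\big[nT(\beta+T)^2\big]^{-p/2},$$

*and the constant is positive.*

*Proof.* By passing to subsequences, assume $\varepsilon\to\varepsilon_\infty\in[0,\infty]$. Let $M=(H+\varepsilon_\infty W)/(1+\varepsilon_\infty)$, read as $W$ when $\varepsilon_\infty=\infty$. Since $K\succ0$ lies in the support of $W$,

$$\frac{\mathcal M(\varepsilon)}{(1+\varepsilon)^p}\to\frac{\mathbb E\det_+M}{\det H}>0.\tag{2}$$

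For one example put $X=\lambda\nabla J$ and $Y=\lambda T\nabla^2J$. Then

$$\nabla J_n=\nabla\bar J+\frac{S}{n\lambda},\qquad \nabla^2J_n=\nabla^2\bar J+\varepsilon W_n,$$

where $S=\sum_i(X_i-\mathbb EX)$ and $W_n=(nT)^{-1/2}\sum_i(Y_i-\mathbb EY)$. Write $M_n=\nabla^2J_n/(1+\varepsilon)$.

Let $\gamma_h$ be the density of $\mathcal N(0,h^2I)$. For later use we allow any $h$ with $\log n\le h\le2\sqrt{nT}$ and $h^2/(n\lambda)\to h_0$. At $\theta=\theta_n+Ru\in U$, define for a random variable $F$

$$\mu_u(F)=R^p\,\mathbb E\big[F\,\gamma_{h/(n\lambda)}(\nabla J_n(\theta))\big].$$

In the notation of Proposition B.1,

$$\mu_u(F)=\det\Big(\frac V{n\lambda}\Big)^{-1/2}f_F(z),\qquad V=n\operatorname{Cov}X+h^2I,\qquad z=-n\lambda V^{-1/2}\nabla\bar J(\theta).$$

Proposition A.3 gives $V\asymp n\lambda I$ on $U$. Strong convexity of $\bar J$ then gives $|z|\ge c|u|$.

Split $W_n$ into its sums over two halves of the sample. By Proposition A.3(a) and Rosenthal's inequality, each has bounded moments of all orders. Proposition B.1(a) therefore yields

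$$\mu_u(1+\|M_n\|^k)\le C_k\,e^{-c|u|}\qquad\text{for every }k.\tag{3}$$

Now fix $u$ and put $\Sigma'=\Sigma+h_0I$. Then $V/(n\lambda)\to\Sigma'$ and $z\to-\Sigma'^{-1/2}Hu$. By Proposition A.3(b) and Lindeberg's theorem, $(S/\sqrt{n\lambda},W_n)$ converges in law to a $\mathcal N(0,\Sigma)$ vector and an independent copy of $W$. Proposition B.1(b) and (3) give

$$\mu_u(\psi(M_n))\to\varphi_{\Sigma'}(Hu)\,\mathbb E\psi(M)\tag{4}$$

for every continuous $\psi$ of polynomial growth. Here $\varphi_{\Sigma'}$ is the density of $\mathcal N(0,\Sigma')$.

By Sard's theorem, $-v$ is almost surely a regular value of $\nabla J_n$. The local minima are then the solutions of $\nabla J_n=-v$ with positive definite Hessian. Integrating over $v$ with the area formula gives the Kac–Rice identity

$$\mathbb EN(\chi)=(1+\varepsilon)^p\int\chi(u)\,\mu_u({\det}_+M_n)\,\mathrm du,\qquad h=\log n.$$

In this case $h_0=0$. Since $\mathcal G$ has density $\det H\cdot\varphi_\Sigma(Hu)$, the theorem follows from (2)–(4) by dominated convergence. ∎

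**Remark 3.2 (Connection to Degenerate Minima and Random Potentials).** The matrices $\Sigma$ and $W$ come entirely from degenerate minima, yet they do not involve the curvature weights. Curvature shifts the layer of near-ties by $O(T)$, and the shift disappears on averaging over examples.

The expression $\mathcal M$ is also the mean number of minima of a parabola plus a stationary Gaussian field, as studied by Fyodorov and Nadal (2012). Our gradient field is not Gaussian, and for $\beta\gg T$ it is rough at all scales between $T$ and $\beta$.

**Lemma 3.3 (Strict Growth).** *The function $\mathcal M$ is continuous and strictly increasing, with $\mathcal M(0)=1$.*

*Proof.* Only strict growth needs an argument. Let $a\ne0$. The set of $t$ for which $M+taa^\top\succ0$ is empty or an open half-line. On that half-line the determinant is affine, and it vanishes at the endpoint. Thus $\det_+$ is convex in the direction $aa^\top$, a property that goes back to Šverák (1992).

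Let $\mathcal V$ be the support of $W$, with the Euclidean structure in which $W$ is standard Gaussian. Its Laplacian is $\int k_2\,\partial^2_{aa^\top}\,\mathrm d\nu$. The distributional Laplacian of $\det_+$ on $H+\mathcal V$ is therefore a nonnegative measure.

This measure is nonzero. Otherwise $\det_+$ would be a nonnegative harmonic function, hence constant, whereas $\det_+H>0$ and $\det_+(H-tK)=0$ for large $t$. The derivative of $t\mapsto\mathbb E\det_+(H+\sqrt t\,W)$ is half the integral of the heat kernel against this measure, so it is positive. ∎

### 3.1 From the Mean to a Typical Training Set

A large mean could be caused by rare training sets. We exclude this by comparing $N$ with a smoothed count whose second moment we can control.

**Lemma 3.4 (Smoothed Count).** *Suppose $\varepsilon\to\varepsilon_\infty\in(0,\infty]$. For every bounded continuous $\chi$ and every $\kappa>0$, there are random variables $\tilde N$ with*

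$$\limsup\frac{\mathbb E|N(\chi)-\tilde N|}{(1+\varepsilon)^p}\le\kappa,\qquad \limsup\frac{\mathbb E\tilde N^2}{(1+\varepsilon)^{2p}}<\infty.$$

*If $n\lambda^3\to0$, then also $\operatorname{Var}\tilde N=o(\varepsilon^{2p})$.*

*Proof.* By Theorem 3.1 and linearity, we may assume that $\chi\ge0$ has compact support. Choose a continuous $\psi$ with $0\le\psi\le\det_+$, compactly supported in the positive definite cone. For small $\delta>0$, and with $u=(\theta-\theta_n)/R$, set

$$\tilde N=(1+\varepsilon)^p\int\chi(u)\,\psi(M_n(\theta))\,\gamma_{\delta\varepsilon T}(\nabla J_n(\theta))\,\mathrm d\theta.$$

This corresponds to $h=\delta\sqrt{nT}$. By (3) and (4), the limit of $|\mathbb E\tilde N-\mathbb EN(\chi)|/(1+\varepsilon)^p$ can be made arbitrarily small by choosing first $\psi$ and then $\delta$. For the first assertion it thus suffices to bound $\mathbb E(\tilde N-N(\chi))_+$.

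*Step 1: good points.* Call $\theta$ good if $M_n(\theta)\in\operatorname{supp}\psi$ and

$$|\nabla J_n(\theta)|\le\delta^{1/2}\varepsilon T,\qquad \sup_{B(\theta,T)}\|\nabla^3J_n\|\le\delta^{-1/8}(1+\varepsilon)/T.\tag{5}$$

We may assume $|v|\le\delta^{1/2}\varepsilon T$. This event is independent of $\tilde N$, and its probability tends to one because $\sigma/(\varepsilon T)=(\log n)/\sqrt{nT}\to0$.

If $\theta$ is good, $M_n$ differs from $M_n(\theta)$ by at most $2\delta^{1/8}$ on $B(\theta,2\delta^{1/4}T)$. For small $\delta$, the function $J_n$ is therefore $c_\psi(1+\varepsilon)$-strongly convex on that ball. It follows that the offset objective has a local minimum $\hat\theta$ within $C_\psi\delta^{1/2}T$ of $\theta$.

The good points are thus covered by balls $B(\hat\theta,\delta^{1/4}T)$, centered at local minima, on which $J_n$ is strictly convex. On each ball $\nabla J_n$ is injective, so

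$$\int_{B(\hat\theta,\delta^{1/4}T)}\det(\nabla^2J_n)\,\gamma_{\delta\varepsilon T}(\nabla J_n)\,\mathrm d\theta\le1.$$

Since $T/R\le1/\varepsilon\le C$, the oscillation of $\chi$ over such a ball is at most some $o_\delta$ that tends to zero with $\delta$. Hence good points contribute at most $N(\chi)+o_\delta N$ to $\tilde N$.

*Step 2: other points.* Where the first bound in (5) fails, we have $\gamma_{\delta\varepsilon T}\le2^pe^{-3/(8\delta)}\gamma_{2\delta\varepsilon T}$. By (3), these points contribute at most $Ce^{-3/(8\delta)}(1+\varepsilon)^p$ in expectation.

For the second bound, put $Y^{(k)}=\lambda T^{k-1}\nabla^kJ$. Then

$$T\nabla^3J_n=T\nabla^3\bar J+\varepsilon\,(nT)^{-1/2}\sum_i\big(Y_i^{(3)}-\mathbb EY^{(3)}\big),$$

and the first term is $O(T)$ by Proposition A.1. Split the normalized sum into two halves, and rescale $B(\theta,T)$ to the unit ball. The derivative of each half is the corresponding sum for $Y^{(4)}$. Both sums have bounded moments by Proposition A.3(a) and Rosenthal's inequality.

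The Sobolev embedding $W^{1,2p}\subset L^\infty$ now bounds the second moment of the supremum of each half. By Proposition B.1(a) and Markov's inequality, the points violating the second bound in (5) contribute at most $C\delta^{1/8}(1+\varepsilon)^p$ in expectation. This proves the first assertion.

*Step 3: the second moment.* Take $\theta,\theta'$ in the region of integration, and let a prime denote evaluation at $\theta'$. Put

$$r=|\theta-\theta'|,\qquad m=T+\min(r,\lambda),\qquad \tau=\sqrt{m/(n\lambda^2)}.$$

Apply Proposition B.1(a) to the pair $(X,X')$ with $h=\delta\sqrt{nT}$. By Proposition A.3(c), in the coordinates $(X,X'-X)$ its matrix $V$ is comparable to $\operatorname{diag}(n\lambda I,\,nmI)$, with constants depending on $\delta$. Also $|\nabla\bar J(\theta)-\nabla\bar J(\theta')|\ge cr$. Therefore

$$\mathbb E\big[\gamma_{\delta\varepsilon T}(\nabla J_n(\theta))\,\gamma_{\delta\varepsilon T}(\nabla J_n(\theta'))\big]\le CR^{-p}\,\tau^{-p}e^{-cr/\tau}.\tag{6}$$

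We have $\tau\asymp\varepsilon T$ for $r\le T$, and $\tau\asymp R$ for $r\ge\lambda$. In between, $\tau\asymp\sqrt{rr_0}$ with $r_0=1/(n\lambda^2)$. Rescaling these three ranges by $\varepsilon T$, $R$ and $r_0$ shows that $\int\tau^{-p}e^{-cr/\tau}\,\mathrm d\theta'\le C$. The variable $\theta$ ranges over a set of volume $O(R^p)$, and $\psi$ is bounded. This proves the second assertion.

*Step 4: the variance.* Suppose $n\lambda^3\to0$, so that $R/\lambda\to\infty$ and $\varepsilon\to\infty$. By (6), pairs with $r\le\lambda$ contribute to $\mathbb E\tilde N^2/(1+\varepsilon)^{2p}$ at most

$$C\int_0^\lambda(rr_0)^{-p/2}\,r^{p-1}\,\mathrm dr=C'(n\lambda^3)^{p/2}\to0.$$

On the remaining pairs, the integrand in the variables $(u,u')$ is bounded. For fixed $u\ne u'$ we have $r/\lambda\to\infty$. By Proposition A.3(b) and Lindeberg's theorem, the normalized sums at the two points have independent Gaussian limits. Proposition B.1(b), in dimension $2p$, shows that the integrand converges to the product of the two limits in (4), weighted by $\chi(u)\chi(u')$. Dominated convergence gives $\mathbb E\tilde N^2=(\mathbb E\tilde N)^2+o(\varepsilon^{2p})$. ∎

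**Theorem 3.5 (The Critical Nudge).** *We have*

$$\mathbb P(N=1)\to1\quad\Longleftrightarrow\quad nT(\beta+T)^2\to\infty.$$

*In every regime $N/\mathbb EN$ is uniformly integrable, and so $\liminf\mathbb P(N\ge\tfrac12\mathbb EN)>0$.*

*Proof.* By Proposition A.4, $\nabla J_n+v-\nabla\bar J\to0$ in probability, uniformly on $\bar U$. With probability tending to one, the gradient of the offset objective therefore points outward on $\partial U$. Its minimum over $\bar U$ is then interior, so $\mathbb P(N\ge1)\to1$.

If $\varepsilon\to0$, Theorem 3.1 gives $\mathbb EN\to1$. Hence $N\to1$ in $L^1$, and $\mathbb P(N=1)\to1$.

Along a subsequence on which $\varepsilon$ has a positive or infinite limit, Lemma 3.4 approximates $N/\mathbb EN$ in $L^1$ by sequences bounded in $L^2$. Together with the previous case, this gives uniform integrability.

Finally, suppose $\mathbb P(N=1)\to1$. Uniform integrability gives $1=\mathbb E[N/\mathbb EN]=\mathbb P(N=1)/\mathbb EN+o(1)$. Thus $\mathcal M(\varepsilon)\to1$, and Lemma 3.3 forces $\varepsilon\to0$. ∎

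**Remark 3.6 (Connection to Equilibrium Propagation).** When $T\gg n^{-1/3}$, every small nudge leaves one minimum. When $T\ll n^{-1/3}$, this happens exactly for $\beta\gg(nT)^{-1/2}$. Longer sampling of the two phases cannot change the threshold, because $J_n$ is built from exact free energies.

## 4 Connection to Supervised Learning

At $\beta=0$ the objective is the empirical supervised loss. The next theorem describes its minima for $T\ll n^{-1/3}$, and it covers all nudges $\beta\ll n^{-1/3}$ as well.

**Theorem 4.1 (Gaussian Cloud of Minima).** *Suppose $n(\beta+T)^3\to0$. For every bounded continuous $\chi$,*

$$\big[nT(\beta+T)^2\big]^{p/2}\,N(\chi)\to\frac{\mathbb E\det_+W}{\det H}\int\chi\,\mathrm d\mathcal G\qquad\text{in }L^1.$$

*In particular, the empirical distribution of the points $(\hat\theta-\theta_n)/R$ converges weakly to $\mathcal G$, in probability.*

*Proof.* Here $\varepsilon^2\ge1/(n\lambda^3)\to\infty$. With $\tilde N$ from Lemma 3.4,

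$$\mathbb E|N(\chi)-\mathbb EN(\chi)|\le2\,\mathbb E|N(\chi)-\tilde N|+(\operatorname{Var}\tilde N)^{1/2}\le(2\kappa+o(1))\,\varepsilon^p.$$

Let $\kappa\to0$ and apply Theorem 3.1. The last statement follows on dividing by the case $\chi=1$. ∎

**Remark 4.2 (Removing the Offset).** Step 1 of Lemma 3.4 uses only that $|v|$ is small, so it applies to $v=0$. Take $\chi\le1$, equal to one on a large ball. Under the hypothesis of Theorem 4.1, it follows that $J_n$ itself has at least $(1-o(1))\,\mathcal M(\varepsilon)$ strict local minima, with probability tending to one.

When the minimum is unique, Theorem 3.1 identifies $\mathcal G$ as its rescaled law across training sets. In Theorem 4.1, the minima of a single training set fill out that law. Up to logarithms, this behavior ends at $\beta+T=n^{-1/3}$.

**Theorem 4.3 (Clustering).** *With probability tending to one, all critical points of the offset objective in $U$ lie within $C(\log n)/(n\lambda^2)$ of each other. This distance is $o(R)$ when $n\lambda^3/\log^2n\to\infty$.*

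*Proof.* Let two critical points be at distance $r$. Strong convexity of $\bar J$ and Proposition A.4 give

$$c\,n\lambda r\le|S(\theta)-S(\theta')|\le C\big(\sqrt{nr\log n}+\log n\big).$$

Solving for $r$ proves the bound. Its ratio to $R$ is $C(\log n)/\sqrt{n\lambda^3}$. ∎

## 5 Results for a Single Stochastic Neuron

Take one spin $s=\pm1$ with

$$E=-\tfrac12s\,(x_0-\theta\cdot x),\qquad \ell=\mathbf 1\{s\ne y\}.$$

Let $x_0$ have a smooth density supported in $[-1,1]$ and equal to a constant $f_0>0$ near zero. Let $x\in\mathbb R^p$ be independent of $x_0$, with mean zero and a smooth compactly supported density. For $p=1$ we also allow $x$ uniform on $\{\pm1\}$. Labels follow $\mathbb P(y\mid x_0,x)=(1+\kappa yx_0)/2$, with $0<\kappa<1$.

The two states are the wells, and their gap is $x_0-\theta\cdot x+\alpha y$. At $\theta_*=0$ we obtain $a=-x$ and $d=y$, and $\nu$ has total mass $f_0$. Near zero,

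$$\mathcal L(\theta)=\mathcal L(0)+\tfrac12\kappa f_0\,\mathbb E(\theta\cdot x)^2.$$

All four regularity conditions hold. Since $x$ is centered and independent of $(x_0,y)$, we have $\nabla\bar J(0)=0$ for every $\beta$ and $T$. Thus $\theta_n=0$, and the nudge introduces no bias in this model.

For $p=1$ and $x=\pm1$, we have $H=\kappa f_0$ and $W\sim\mathcal N(0,f_0k_2)$. Below the threshold, Theorem 3.1 gives

$$\mathbb EN\sim\frac1{\kappa\sqrt{60\pi f_0\,nT^3}}\quad(\beta\ll T),\qquad\qquad \mathbb EN\sim\frac1{\kappa\beta\sqrt{6\pi f_0\,nT}}\quad(\beta\gg T).$$

For general $p$, consider $T=n^{-2/3}$, where the critical nudge is $n^{-1/6}$.

- With $\beta=0$ there are of order $n^{p/2}$ local minima. A typical one has excess loss $\mathcal L(\hat\theta)-\mathcal L(0)$ of order $n^{-1/3}$.
- With $\beta=n^{-1/8}$ there is one local minimum. Its excess loss is of order $n^{-7/8}$.

## 6 Conclusion

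In a cold multistable network, a finite nudge has a benefit even with exact Gibbs averages. Examples near degenerate minima shatter the training objective unless $nT(\beta+T)^2$ is large. Below a second threshold, the resulting minima spread over the full scale of the statistical error.

These results concern a fixed number of parameters, a neighborhood of one population minimum, and full equilibrium between wells. They do not cover $nT=O(\log^2n)$. Between the two thresholds, the lower bound on the count is proved only with probability bounded away from zero. We have not studied whether noisy training escapes the spurious minima. In general the nudge also moves the population minimizer, and this bias must be weighed against the benefit found here.

## Appendix A. The Layer of Near-Ties: Statements and Proofs

Write $\tilde e_j=e_j+Tg_j$. We drop the constant $-T\log c_T$ from $A$, since it does not affect $J$. Let $\Delta(\omega,\xi)\ge0$ be the gap between the two lowest depths, with $\Delta=\infty$ if there is only one well. When finite, it is Lipschitz in $\omega$.

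Cover $\operatorname{supp}\pi$ by finitely many small patches, and fix a subordinate smooth partition of unity. By compactness and transversality, we can arrange two properties for $\omega$ near $\omega_*$ and small $T$.

- Wells that are not lowest at the center of a patch stay a fixed distance above those that are.
- The differences $e_{j_i}-e_{j_1}$ between the remaining wells form part of a coordinate system on the patch, and so do the differences $\tilde e_{j_i}-\tilde e_{j_1}$.

### A.1 The Population Objective

**Proposition A.1.** *The function $\mathcal L$ is smooth near $\theta_*$. As $(\beta,T)\to0$, the function $\bar J$ and each of its derivatives converge uniformly there to those of $\mathcal L$.*

*Proof.* On a patch, put $\zeta_i=\tilde e_{j_i}-\tilde e_{j_1}$. Up to an error that is exponentially small with all its derivatives,

$$A=\tilde e_{j_1}-T\log\Big(1+\sum_{i\ge2}e^{-\zeta_i/T}\Big).$$

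Integrate the second term in coordinates that include the $\zeta_i$. In these coordinates it does not depend on $\omega$, and it converges uniformly as $T\to0$. All dependence on $\omega$ is in the transformed density, whose derivatives are continuous up to $T=0$. Thus $\mathbb EA\to\mathbb E\min_je_j$ uniformly, with all $\omega$-derivatives. Ties have probability zero, so the $\alpha$-derivative of the limit at $\alpha=0$ is $\mathcal L$. Now use the integral in (1). ∎

### A.2 Integration across a Tie

**Proposition A.2.** *Uniformly for $\omega$ near $\omega_*$ and $0<\delta\le1$, we have $\mathbb Ee^{-\Delta/\delta}\le C\delta$.*

*Next let $\omega_n\to\omega_*$ and $\delta_n\to0$, and let $f_n$ satisfy $|f_n|\le Ce^{-c\Delta(\omega_n,\cdot)/\delta_n}+o(\delta_n)$ uniformly. Suppose that for $\mathrm dt\,\mathrm d\nu$-almost every $(t,\xi)$,*

$$f_n(\xi_n)\to f(t,\xi)\quad\text{whenever}\quad\xi_n\to\xi\ \text{ and }\ (e_j-e_k)(\omega_n,\xi_n)=\delta_nt,$$

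*where $j<k$ are the wells tied at $\xi$. Then $\delta_n^{-1}\mathbb Ef_n\to\iint f\,\mathrm dt\,\mathrm d\nu$.*

*Proof.* Divide each patch according to which pair $j<k$ is lowest. If one of the two is not lowest at the center, then $\Delta\ge c$ and the contribution is negligible. Otherwise use $e_j-e_k=\delta t$ as a coordinate. On this piece $\Delta=\delta|t|$, and the transformed density is at most $C\delta$. This proves the first claim.

For the second, truncate $f_n$ at $\pm Ce^{-c\Delta/\delta_n}$, which changes it by $o(\delta_n)$. After the same substitution and division by $\delta_n$, the integrand is dominated by $Ce^{-c|t|}$. With $t$ and the other coordinates fixed, the example converges to a point of $\{e_j=e_k\}$. Outside the null set of triple ties, the indicator of the piece converges to the indicator that $j$ and $k$ are lowest at that point. The limiting Jacobian is the one that defines $\nu$. Apply dominated convergence. ∎

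### A.3 Moments and Covariances

Recall that $X=\lambda\nabla J$, $Y^{(k)}=\lambda T^{k-1}\nabla^kJ$ and $Y=Y^{(2)}$. A prime on these variables denotes evaluation at $\theta'$, and $r=|\theta-\theta'|$.

**Proposition A.3.**

*(a) Uniformly near $\theta_*$ and for $2\le k\le4$,*

$$|X|+|Y^{(k)}|\le C,\qquad\mathbb E|X|\le C\lambda,\qquad\mathbb E|Y^{(k)}|\le CT,\qquad\mathbb E|X'-X|\le C\min(r,\lambda).$$

*(b) If $\theta\to\theta_*$, the covariance of $(X/\sqrt\lambda,\,Y/\sqrt T)$ converges to that of a $\mathcal N(0,\Sigma)$ vector and an independent copy of $W$. If also $\theta'\to\theta_*$ and $r/\lambda\to\infty$, the cross-covariances between the two points tend to zero. For $U$ small enough, $\operatorname{Cov}X\asymp\lambda I$ on $U$.*

*(c) Uniformly for $\theta,\theta'$ in any shrinking neighborhood of $\theta_*$, and for all $z,z'\in\mathbb R^p$,*

$$\operatorname{Var}\big(z\cdot X+z'\cdot(X'-X)\big)+T(|z|^2+|z'|^2)\asymp\lambda|z|^2+\big(T+\min(r,\lambda)\big)|z'|^2.$$

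*Proof of (a).* Suppose well 1 is lowest at $\omega$. Differentiating $A=\tilde e_1-T\log(1+\sum_{j>1}e^{-(\tilde e_j-\tilde e_1)/T})$ gives

$$|\partial_\omega^k(A-\tilde e_1)|\le CT^{1-k}e^{-\Delta/T}\qquad(k\ge1).$$

Write $\Delta_\alpha=\Delta((\theta,\alpha),\xi)$. Use the integral in (1) when $\beta\le T$, and the difference quotient when $\beta>T$. In both cases,

$$|X|+|Y^{(k)}|\le C\big(\lambda+e^{-\Delta_0/\lambda}\big),\qquad |Y^{(k)}|\le C\big(T+e^{-\Delta_0/T}+e^{-\Delta_\beta/T}\big).\tag{7}$$

For the bound on $X$ when $\beta>T$, note that $X$ is bounded, and that the same well is lowest in both phases once $\Delta_0\ge C\beta$.

The first three claims follow from (7) and Proposition A.2. For the last, integrate $\nabla_\theta X=Y/T$ along the segment from $\theta$ to $\theta'$, and combine this with $\mathbb E|X|\le C\lambda$.

*Proof of (b).* By (a), products of means are negligible at the stated scales. Near a tie of exactly two wells, put $\zeta=\tilde e_j-\tilde e_k$. Up to exponentially small errors,

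$$\nabla A=\nabla\tilde e_k+w(\zeta/T)\,\nabla\zeta.\tag{8}$$

Suppose first that $\eta<\infty$. Apply Proposition A.2 at $(\theta,0)$ with width $T$. Along its sequences, at $\alpha=b\beta$, we have $\zeta/T\to\tilde t+b\eta d$, where $\tilde t=t+(g_j-g_k)(\omega_*,\xi,0)$. Differentiating (8) and using (1) gives

$$X\to(1+\eta)\,\phi(\tilde t)\,a,\qquad Y\to(1+\eta)\,\phi'(\tilde t)\,aa^\top.$$

Integration in $t$ removes the shift. Since $T/\lambda\to1/(1+\eta)$, the second moments give $k_1$ and $k_2$. The cross term vanishes because $\int\phi\phi'=0$.

Suppose next that $\eta=\infty$. At width $\lambda$, (8) shows that $X\to-\operatorname{sign}(d)\,a$ for $t$ strictly between $0$ and $-d$, and $X\to0$ outside the closed interval. This gives $k_1=|d|$. For the Hessian, write

$$Y=(\lambda/\beta)\big[T\nabla^2A(\theta,\beta)-T\nabla^2A(\theta,0)\big].$$

In its own layer of width $T$, each of the two terms converges to $w'(\tilde t)\,aa^\top$. Each therefore contributes $\int(w')^2=1/6$ to $k_2$. In the free layer the nudged gap is asymptotic to $\beta|d|\gg T$, so the product of the two terms has mean $o(T)$. Hence $k_2=1/3$. The cross term satisfies $\mathbb E|X||Y|\le CT=o(\sqrt{\lambda T})$.

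For two points with $r/\lambda\to\infty$, pass to a subsequence with $(\theta'-\theta)/r\to z_0$. In any of the layers at $\theta$, the signed gap at $\theta'$ is $r(a\cdot z_0+o(1))$. For $\nu$-almost every tie its size is much larger than $\lambda$, so $|X'|+|Y'|\to0$ by (7). Proposition A.2 and (7) give

$$\mathbb E|X||X'|=o(\lambda),\qquad\mathbb E\big[|Y|(|X'|+|Y'|)\big]=o(T).$$

The same holds with the points exchanged, which proves decorrelation.

Finally, suppose the bound $\operatorname{Cov}X\succeq c\lambda I$ failed on every neighborhood of $(\theta_*,0,0)$. There would be a sequence $(\theta,\beta,T)\to(\theta_*,0,0)$ along which $\beta/T$ converges in $[0,\infty]$ and $\lambda^{-1}\operatorname{Cov}X$ degenerates. This contradicts $\Sigma\succ0$. The upper bound follows from (a).

*Proof of (c).* The upper bound follows from (a). For the lower bound it suffices to treat sequences along which $r/T$, $r/\lambda$ and $(\theta'-\theta)/r$ converge. Call the last limit $z_0$. There are four cases.

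1. If $r=O(T)$, then $\operatorname{Var}(z'\cdot(X'-X))\le CT|z'|^2$. The left side thus controls $T|z'|^2$ and $\operatorname{Var}(z\cdot X)\ge c\lambda|z|^2$.

2. If $r/\lambda\to\infty$, the claim follows from the decorrelation in (b).

3. If $r\gg T$ and $r/\lambda\to c_0\in(0,\infty)$, then $\eta=\infty$. At width $\lambda$, the variables $X$ and $X'$ converge to $\pm a$ times the indicators of two intervals of length $|d|$, shifted by $c_0\,a\cdot z_0\ne0$. Each interval has a part that the other does not cover. The limiting covariance of $(X,X')/\sqrt\lambda$ is therefore positive definite.

4. If $T\ll r\ll\lambda$, apply Proposition A.2 with width $r$ to $(X'-X)(X'-X)^\top e^{-\Delta_0/r}$. For $t$ between $0$ and $-a\cdot z_0$, the free phase changes wells between $\theta$ and $\theta'$, while the nudged phase does not. Thus $X'-X\to\pm a$ there, and $X'-X\to0$ for almost every other $t$. It follows that $\operatorname{Cov}(X'-X)\succeq crI$. By (a), the covariance with $X$ is $O(r)=o(\sqrt{\lambda r})$, which gives the claim. ∎

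### A.4 Uniform Concentration

**Proposition A.4.** *With probability tending to one, for all $\theta,\theta'\in\bar U$,*

$$|S(\theta)|\le C\sqrt{n\lambda\log n},\qquad|S(\theta)-S(\theta')|\le C\big(\sqrt{nr\log n}+\log n\big).$$

*Proof.* By Proposition A.3(a), the summands are bounded and have variances at most $C\lambda$ and $Cr$, respectively. Apply Bernstein's inequality and a union bound over points and pairs of an $n^{-3}$-net of $\bar U$. The function $S$ has Lipschitz constant $Cn/T\le Cn^2$, so the bounds extend to $\bar U$. ∎

## Appendix B. A Smoothed Local Limit Theorem

The following is the classical Fourier argument, arranged so that it needs no density or nondegeneracy assumption on the summands.

**Proposition B.1.** *For each $n$, let $X_i=X(\xi_i)$ be centered vectors of fixed dimension with $|X_i|\le C$. Let $h\ge\log n$, $S=\sum_iX_i$ and $V=n\operatorname{Cov}X+h^2I$. For a function $F$ of the sample, define*

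$$f_F(z)=(\det V)^{1/2}\,\mathbb E\big[F\,\gamma_h(S-V^{1/2}z)\big].$$

*(a) If $F\ge0$ depends on at most $\lceil n/2\rceil$ examples, then $f_F(z)\le C(\mathbb EF^2)^{1/2}e^{-|z|}$ for large $n$.*

*(b) Let $W_n=\sum_iB(\xi_i)$, with $\mathbb EB=0$ and $n\,\mathbb E|B|^2\le C$. Let $G$ be an independent standard Gaussian vector. Suppose $(V^{-1/2}(S+hG),W_n)$ converges in law to a standard Gaussian vector and an independent variable $W$. If $z_n\to z$, then the measures $f_{\mathbf 1\{W_n\in\,\cdot\,\}}(z_n)$ converge weakly to $\gamma_1(z)\operatorname{Law}(W)$.*

*Proof.* Boundedness gives a constant $c_1>0$ such that, for $|t|\le c_1$,

$$1-|\mathbb Ee^{it\cdot X}|^2=\mathbb E\big[1-\cos\big(t\cdot(X_1-X_2)\big)\big]\ge c\operatorname{Var}(t\cdot X).\tag{9}$$

Call a vector of the form $V^{-1/2}(\sum_{i\in I}X_i+hG/\sqrt2)$, with $|I|\ge n/5$, a block. By (9), its characteristic function at $y=V^{1/2}t$ has modulus at most

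$$e^{-c|y|^2}+e^{-h^2|t|^2/4}\,\mathbf 1\{|t|>c_1\}.\tag{10}$$

The integral of the second term over $y$ is at most $n^Ce^{-ch^2}$, which tends to zero. Every block therefore has a bounded density.

The vectors $V^{-1/2}X_i$ are bounded and centered, and their covariances sum to at most $I$. Hence blocks and partial sums have bounded exponential moments of every fixed order. If two vectors sum to $z$, one of them has norm at least $|z|/2$. The sum of two independent blocks thus has density at most $Ce^{-|z|}$.

For (a), condition on the examples on which $F$ depends, and let $S'$ be their partial sum. Divide the other examples and the Gaussian variance between two blocks. This gives

$$f_F(z)\le Ce^{-|z|}\,\mathbb E\big[Fe^{|V^{-1/2}S'|}\big],$$

and the Cauchy–Schwarz inequality proves the claim.

For (b), fix a frequency $t'$ and take $F=e^{it'\cdot W_n}$. Then $f_F$ is the inverse Fourier transform of

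$$y\mapsto\mathbb E\exp\big(iy\cdot V^{-1/2}(S+hG)+it'\cdot W_n\big).$$

The inequality $1-\cos x\le2(1-\cos(x+x'))+x'^2$ and (9) give, for $|t|\le c_1$,

$$1-|\mathbb Ee^{it\cdot X+it'\cdot B}|^2\ge c\operatorname{Var}(t\cdot X)-C|t'|^2/n.$$

The joint characteristic function therefore obeys (10), up to a factor depending only on $t'$. Dominated convergence gives $f_F(z_n)\to\gamma_1(z)\,\mathbb Ee^{it'\cdot W}$. Lévy's continuity theorem completes the proof. ∎
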